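\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\title{The Power Envelope for False Discovery Rate Control and Its Attainment by Average Significance Level Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests that control significance level only on average over hypotheses were proposed as a way around the impossibility results that limit nonparametric and high dimensional inference. We determine how much they can deliver. For linear hypotheses in a Gaussian linear model with any design and any ellipsoidal parameter space, one semidefinite program gives the fraction of true effects that every procedure with false discovery rate (FDR) $q$ must miss at a given parameter. The result holds in finite samples, up to an error of order $q$ and a dimension-free rescaling of the effects. Given an accurate pilot estimate, the bound is attained by the Benjamini--Hochberg procedure applied to average significance level $p$-values, with exact FDR control. It can lie a polynomial factor beyond the reach of the same procedure applied to classical $p$-values. We also give a necessary and sufficient condition for adaptation to a submodel, and show that FDR control can adapt precisely when average coverage intervals can. In the normal means model we obtain the limit with its exact constant.
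\end{abstract}

\section{Introduction}

Let $p_1,\ldots,p_m$ be $p$-values for hypotheses $H_1,\ldots,H_m$, of which those indexed by $\cH_0$ are true. The classical requirement on them is
\begin{align}\label{eq:classical}
P(p_i\le t)\le t\qquad (t\in[0,1],\ i\in\cH_0).
\end{align}
\citet{armstrong2022} proposed asking only for \emph{average significance level} control,
\begin{align}\label{eq:average}
\frac1m\sum_{i\in\cH_0}P(p_i\le t)\le t\qquad (t\in[0,1]).
\end{align}
Tests inherit this property from confidence intervals that have \emph{average coverage} \citep{wahba1983,nychka1988,akp2022}:
\begin{align}\label{eq:coverage}
\frac1m\sum_{i=1}^mP(\theta_i\notin CI_i(t))\le t\qquad (t\in(0,1)).
\end{align}
He showed that several guarantees on the false discovery rate (FDR) survive the move from (\ref{eq:classical}) to (\ref{eq:average}). His motivation was power. In problems that call for regularization, a classical test has to allow for the worst possible bias, however regular the truth may be \citep{low1997}, and (\ref{eq:average}) might avoid this cost.

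This leaves two questions. How much power can an FDR controlling procedure have in such problems? And is all of it reached by inverting average coverage intervals and applying the procedure of \citet[][BH]{bh1995}?

We answer both, up to constants, for linear hypotheses in the Gaussian linear model. The design and the hypotheses are arbitrary, so the setting includes nonparametric regression, inverse problems, and regression with more coefficients than observations. The parameter space can be any ellipsoid or, more generally, any symmetric convex set with bounded type 2 constant.

The answer to the first question is a new modulus of continuity. A single classical test is defeated by any undetectable perturbation of the parameter that makes its hypothesis true. An FDR controlling procedure is defeated only by an undetectable perturbation that makes many hypotheses true at once. We show that it is enough to consider Gaussian perturbations whose covariance, as seen through the design, has bounded Frobenius norm. The answer to the second question is yes: the dual of the program that defines the modulus supplies the intervals.

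For one linear functional, the corresponding theory is due to \citet{donoho1994}, \citet{low1997}, \citet{cailow2004} and \citet{ak2018}. Optimality results for FDR control have mostly concerned sparse sequences \citep{ac2017,acr2024}, procedures that threshold given statistics \citep{rjw2020}, or random designs with a prior on the coefficients \citep{alm2022}. Work on (\ref{eq:average}), now often under the name of compound $p$-values, has sharpened the error bounds and found power gains in particular models \citep{iwr2024,bs2025}. We know of no earlier characterization of attainable power for general designs and constraints.

Our methods are closest to those for adaptive confidence balls. The rate $n^{-1/4}$ goes back to \citet{li1989}. The principle that adaptation is limited by an estimation rate and a testing rate appears in \citet{jl2003} and \citet{rv2006}, and we take from the latter the device of splitting the data and estimating a quadratic loss. \citet{clm2014} found the range of adaptation for average coverage bands over Lipschitz classes. In diagonal models our program reduces to the extremal problem of minimax signal detection \citep{is2003,iss2012}. \citet{jn2018} paired Gaussian priors with semidefinite duality to study estimation under general designs.

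The additional difficulty in multiple testing is that errors are counted. A quadratic loss may be dominated by a few functionals, or be impossible to bound because they are not identified, and yet the remaining hypotheses may be easy. We let the dual program reweight the hypotheses, in the spirit of the factorization theorems of \citet{maurey1974}, and show that the weight it discards is lost to every procedure.

Section \ref{sec:setup} defines the modulus and summarizes the results. Section \ref{sec:finite} states and proves those that hold in finite samples. Section \ref{sec:asymptotic} treats adaptation and the exact limit, with proofs in the Supplementary Material.

\section{Setup and Overview of Results}\label{sec:setup}

We observe
\begin{align}\label{eq:model}
Y=X\beta+\xi,\qquad \xi\sim N(0,I_n),\qquad \beta\in\cF\subseteq\R^d,
\end{align}
where $X$ is a known matrix of any shape and rank. A known nonsingular error covariance can be absorbed into $X$. The set $\cF$ is closed, convex and symmetric about zero, with nonempty interior, and it may be all of $\R^d$. The parameters of interest are $\theta=L\beta$, where $L$ has rows $\ell_1',\ldots,\ell_m'$. We test
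\[
H_i:\theta_i\le\theta_{0,i}.
\]
Two-sided testing with sign errors counted as false discoveries is covered by listing each functional with both signs. We call $\Delta_i=\theta_i-\theta_{0,i}$ the $i$th effect, and write $\cH_1=\{i:\Delta_i>0\}$ and $k=\#\cH_1$.

A procedure is a possibly randomized map from $Y$ to a set $\cR$ of rejected hypotheses. Its false discovery proportion is $\FDP=\#(\cR\cap\cH_0)/(\#\cR\vee1)$. It has \emph{level} $q\in(0,1)$ if $E_\beta\FDP\le q$ for every $\beta\in\cF$. The \emph{power envelope} at a parameter with $k\ge1$ is
\begin{align}\label{eq:envelope}
\Pi_q(\beta)=\sup\left\{E_\beta\,\#(\cR\cap\cH_1)/k:\ \cR\text{ has level }q\right\}.
\end{align}
The supremum includes procedures designed with this particular $\beta$ in mind. The BH procedure rejects the largest set $\cR$ such that $p_i\le q\#\cR/m$ for all $i\in\cR$. This set contains every other set with the same property.

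The geometry of $\cF$ enters our constants through one number. Let $\|g\|_\cF=\inf\{r>0:g\in r\cF\}$. The \emph{type 2 constant} $T_\cF$ is the least $T\ge1$ such that
\[
E\Big\|\sum_l z_lg_l\Big\|_\cF^2\le T^2\sum_l\|g_l\|_\cF^2
\]
for all finite families of vectors $g_l$, where the $z_l$ are independent standard normals \citep[Chapter 9]{lt1991}. Every ellipsoid $\{\beta:\beta'Q\beta\le1\}$ with $Q\succeq0$ has $T_\cF=1$. This covers Sobolev balls, ridge constraints and the unrestricted model. An $\ell_r$ ball with $2\le r<\infty$ has $T_\cF=O(\sqrt r)$. An intersection of $J\ge2$ ellipsoids, such as a H\"older ball on a grid, has $T_\cF=O(\sqrt{\log J})$. For $\ell_1$ balls $T_\cF$ grows like $\sqrt d$, and our bounds do not match in that case.

Classical tests are limited by the usual modulus of continuity,
\[
\omega_i=\sup\{\ell_i'g:\ g\in\cF,\ \|Xg\|\le1\}.
\]
Indeed, suppose that $\beta\in\frac12\cF$ and $\Delta_i<\eta\omega_i$ for some $\eta\in(0,1/2]$. Then $H_i$ holds at some $\beta-\eta g\in\cF$ with $\|Xg\|\le1$. If (\ref{eq:classical}) holds throughout $\cF$, the Neyman--Pearson lemma gives
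\begin{align}\label{eq:classical_power}
P_\beta(\text{BH rejects }H_i)\le P_\beta(p_i\le q)\le\Phi(\Phi^{-1}(q)+\eta).
\end{align}
So BH with classical $p$-values, however they are constructed, has power at most $q+o(1)$ against effects that are $o(\omega_i)$.

We now define the modulus for multiple testing. Let $\mathcal K(\cF)$ be the convex hull of $\{gg':g\in\cF\}$, and let
\[
\cC(\cF)=\{C:\ 0\preceq C\preceq K\text{ for some }K\in\mathcal K(\cF)\}.
\]
For $\delta\in\R^m$, and for $\|\cdot\|_*$ either the Frobenius norm ($*=\Fr$) or the operator norm ($*=\op$), put
\begin{align}\label{eq:modulus}
N_*(\delta;\cF)=\sup\left\{\sum_{i:\delta_i>0}\min\left(1,\frac{\ell_i'C\ell_i}{\delta_i^2}\right):\ C\in\cC(\cF),\ \|XCX'\|_*\le1\right\}.
\end{align}
Roughly, $N_\Fr$ is the number of $\theta_i$ that can be moved by $\delta_i$ with a random perturbation that cannot be detected. Likewise $N_\op$ is the number that can be moved with one that cannot be estimated.

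For an ellipsoid, $\cC(\cF)=\{C\succeq0:\tr(QC)\le1\}$, so (\ref{eq:modulus}) is a semidefinite program. To check the nontrivial inclusion, let the orthogonal matrix $O$ diagonalize $C^{1/2}QC^{1/2}$ and let $e$ be a vector of independent random signs. Then $g=C^{1/2}Oe$ has $g'Qg=\tr(QC)$ and $Egg'=C$.

Our results are as follows.
\begin{itemize}
\item[(i)] Any pilot estimator yields intervals satisfying (\ref{eq:coverage}) and $p$-values satisfying (\ref{eq:average}), for which BH has level $q$ in finite samples (Theorem \ref{thm:valid}).
\item[(ii)] The envelope $\Pi_q(\beta)$ equals $1-N_\Fr(\Delta;\cF)/k$, up to an error of order $q$ and a rescaling of $\Delta$ that depends only on $q$ and $T_\cF$. BH attains it when the pilot has small relative error (Theorems \ref{thm:power} and \ref{thm:bound}, Corollary \ref{cor:envelope}).
\item[(iii)] Procedures that are valid on $\cF$ can find effects of order $\delta$ throughout a submodel $\cG$ if and only if $N_\Fr(\delta;\cF)+N_\op(\delta;\cG)=o(m)$. The same condition governs the length of average coverage intervals (Theorem \ref{thm:adapt}).
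\item[(iv)] In the unrestricted normal means model the critical effect size is $k^{-1/4}$, and the best attainable power at that scale has an explicit limit (Theorem \ref{thm:exact}).
\end{itemize}
We have not tried to optimize the numerical constants in (i) and (ii).

\section{Finite Sample Results}\label{sec:finite}

Section \ref{sec:control} constructs the $p$-values. Section \ref{sec:power} bounds the power of BH from below, and Section \ref{sec:envelope} bounds the power of every procedure from above.

\subsection{FDR Control}\label{sec:control}

Draw $W\sim N(0,I_n)$ independently of $Y$. Then $Y^{(1)}=Y+W$ and $Y^{(2)}=Y-W$ are independent $N(X\beta,2I_n)$ vectors. Using $Y^{(1)}$ in any way, choose a pilot estimate $\hat\theta\in\R^m$, weights $\Gamma=\diag(\gamma_1,\ldots,\gamma_m)\succeq0$ and an $m\times n$ matrix $M$ such that
\begin{align}\label{eq:bias}
b=\sup_{g\in\cF}\|(\Gamma^{1/2}L-MX)g\|^2<\infty.
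\end{align}
Thus $MY^{(2)}$ estimates $\Gamma^{1/2}\theta$ with squared bias at most $b$. We use it to bound the loss of the pilot,
\[
\Lambda=\sum_i\gamma_i(\hat\theta_i-\theta_i)^2.
\]
Let
\[
U=\|MY^{(2)}-\Gamma^{1/2}\hat\theta\|^2-2\tr(MM'),\qquad v=2\|MM'\|_\Fr,\qquad S=6(U_++24v+b).
\]
With $\hat\Delta_i=\hat\theta_i-\theta_{0,i}$, define
\begin{align}\label{eq:pvalues}
CI_i(t)=\left[\hat\theta_i\pm\sqrt{\frac{S}{mt\gamma_i}}\,\right],\qquad
p_i=\min\left(1,\frac{S}{m\gamma_i\hat\Delta_i^2}\right).
\end{align}
We set $CI_i(t)=\R$ if $\gamma_i=0$, and $p_i=1$ if $\gamma_i=0$ or $\hat\Delta_i\le0$.

\begin{theorem}\label{thm:valid}
For every $\beta\in\cF$, the intervals in (\ref{eq:pvalues}) satisfy (\ref{eq:coverage}) and the $p$-values satisfy (\ref{eq:average}). For every $q\in(0,1)$, BH applied to these $p$-values has level $q$. Moreover,
\begin{align}\label{eq:ES}
E_\beta[S\mid Y^{(1)}]\le24\Lambda+312\,(b+\|MM'\|_\Fr).
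\end{align}
\end{theorem}

\begin{proof}
Condition on $Y^{(1)}$ and let $\rho=\|MX\beta-\Gamma^{1/2}\hat\theta\|^2$. By (\ref{eq:bias}), $\Lambda\le2\rho+2b$ and $\rho\le2\Lambda+2b$. The formulas for Gaussian quadratic forms give $EU=\rho$ and $\operatorname{var}(U)\le2v^2+4v\rho$.

We first show that $E[\Lambda/S]\le1$, with $0/0=0$. It suffices to show that
\[
\zeta=\frac{\rho+b}{U_++24v+b}
\]
has mean at most $3$. If $v=0$ then $U=\rho$ and $\zeta\le1$. If $\rho\le24v$ then again $\zeta\le1$. In the remaining case, $\zeta\le2$ when $U\ge\rho/2$, and $\zeta\le\rho/(24v)$ always. Chebyshev's inequality gives
\[
P(U<\rho/2)\le(8v^2+16v\rho)/\rho^2\le24v/\rho,
\]
so $E\zeta\le3$.

Let $t\in(0,1)$. Suppose that $\theta_i\notin CI_i(t)$, or that $H_i$ is true and $p_i\le t$. In either case $\gamma_i(\hat\theta_i-\theta_i)^2$ is positive and at least $S/(mt)$. The number of such $i$ is therefore at most $mt\Lambda/S$, simultaneously for all $t$. (If $S=0$ then $\Lambda=0$ and there are none.) Taking expectations gives (\ref{eq:coverage}) and (\ref{eq:average}), the cases $t=0,1$ of the latter being immediate. Taking $t=q\#\cR/m$ shows that BH has $\FDP\le q\Lambda/S$, so it has level $q$.

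Finally, $EU_+\le\rho+(2v^2+4v\rho)^{1/2}\le2\rho+2v$. Hence $ES\le24\Lambda+30b+156v$, which implies (\ref{eq:ES}).
\end{proof}

Condition (\ref{eq:average}) alone does not give BH its nominal level in finite samples \citep{armstrong2022,bs2025}. It has that level here because, before truncation at one, the $p_i$ are reciprocals of compound $e$-values. The step from $E[\Lambda/S]\le1$ to FDR control is the argument of \citet{wr2022}; see also \citet{iwr2024}.

\subsection{Power of the BH Procedure}\label{sec:power}

The noise enters (\ref{eq:ES}) through the Frobenius norm of $MM'$, which can be much smaller than its trace. The next lemma chooses $\Gamma$ and $M$ to exploit this. For $B\succeq0$, write $\|B\|^\Fr=\|B\|_\Fr$ and $\|B\|^\op=\tr B$ for the dual norms.

\begin{lemma}\label{lem:dual}
Let $\delta\in\R^m$, $A=\{i:\delta_i>0\}$ and $*\in\{\Fr,\op\}$. There are numbers $u_i\in[0,1]$, $i\in A$, and a matrix $M$ such that, with $\gamma_i=u_i/\delta_i^2$ on $A$ and $\gamma_i=0$ elsewhere,
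\begin{align}\label{eq:dual}
\sum_{i\in A}(1-u_i)+\sup_{g\in\cF}\|(\Gamma^{1/2}L-MX)g\|^2+\|MM'\|^*\le N_*(\delta;\cF).
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the convex set of tuples $(x,C,K,\Sigma)$ with $x\in(-\infty,1]^A$, $C\succeq0$, $K\in\mathcal K(\cF)$, and $\Sigma$ symmetric with $\|\Sigma\|_*\le1$. Both norms are monotone on positive semidefinite matrices. So $N=N_*(\delta;\cF)$ is the supremum of $\sum_{i\in A}x_i$ over $\mathcal D$ subject to
\[
x_i\le\ell_i'C\ell_i/\delta_i^2\quad(i\in A),\qquad C\preceq K,\qquad XCX'\preceq\Sigma.
\]
These constraints hold strictly at $x_i=-1$, $C=0$, $\Sigma=I_n/n$ and any positive definite $K\in\mathcal K(\cF)$. Such a $K$ exists because $\cF$ has nonempty interior. A strictly feasible convex program with finite value has Lagrange multipliers \citep[Section 8.3]{luenberger1969}. Thus there are $u_i\ge0$, $Q\succeq0$ and $B\succeq0$ such that, on all of $\mathcal D$,
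\[
\sum_{i\in A}(1-u_i)x_i+\tr[(L'\Gamma L-Q-X'BX)C]+\tr(QK)+\tr(B\Sigma)\le N.
\]
Letting $x_i\to-\infty$ shows that $u_i\le1$. Scaling up $C$ shows that
\begin{align}\label{eq:domination}
L'\Gamma L\preceq X'BX+Q.
\end{align}
Setting $x_i=1$ and $C=0$, and maximizing over $K$ and $\Sigma$, gives
\begin{align}\label{eq:dualvalue}
\sum_{i\in A}(1-u_i)+\sup_{g\in\cF}g'Qg+\|B\|^*\le N.
\end{align}

We now factor as in \citet{douglas1966}. By (\ref{eq:domination}), the map $(B^{1/2}Xg,Q^{1/2}g)\mapsto\Gamma^{1/2}Lg$ is a well defined linear contraction on a subspace of $\R^{n+d}$. Extend it by zero on the orthogonal complement. This gives contractions $G_1,G_2$ with
\[
\Gamma^{1/2}L=G_1B^{1/2}X+G_2Q^{1/2}.
\]
Put $M=G_1B^{1/2}$. Then $\|(\Gamma^{1/2}L-MX)g\|^2\le g'Qg$ and $\|MM'\|^*=\|G_1BG_1'\|^*\le\|B\|^*$. So (\ref{eq:dual}) follows from (\ref{eq:dualvalue}).
\end{proof}

Fix $\varepsilon\in(0,1)$ and let $\kappa=(q\varepsilon/312)^{1/2}$. Given a pilot, apply Lemma \ref{lem:dual} with $*=\Fr$ and $\delta=\kappa\hat\Delta$, and use the resulting $\Gamma$ and $M$ in (\ref{eq:pvalues}).\footnote{The triples $(\delta,u,M)$ satisfying (\ref{eq:dual}) form a Borel set, so the choice can be made universally measurable in $\delta$.} We measure the relative error of the pilot by
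\[
D=D_1+D_2,\qquad D_1=\sum_{i:\hat\Delta_i>0}\left(\frac{\Delta_i}{\hat\Delta_i}-1\right)^2,\qquad D_2=\#\{i\in\cH_1:\hat\Delta_i\le0\}.
\]

\begin{theorem}\label{thm:power}
Let $\kappa_1=\sqrt{q\varepsilon}/36$. With these $p$-values BH has level $q$, and at every $\beta\in\cF$ with $k\ge1$,
\[
E_\beta\frac{\#(\cR\cap\cH_1)}{k}\ \ge\ 1-\frac{N_\Fr(\kappa_1\Delta;\cF)}{k}-\varepsilon-E_\beta\min\left(1,\frac{25D}{q\varepsilon k}\right).
\]
\end{theorem}

\begin{proof}
The level follows from Theorem \ref{thm:valid}. Let $A=\{i:\hat\Delta_i>0\}$ and $A_\varepsilon=\{i\in A:u_i\ge\varepsilon\}$. For $i\in A_\varepsilon$,
\[
p_i\le\frac{\kappa^2S}{m\varepsilon}=\frac{qS}{312\,m}.
\]
So BH rejects all of $A_\varepsilon$ if $\#A_\varepsilon\ge S/312$, and in every case $\#(A_\varepsilon\setminus\cR)\le S/312$. Each $i\in A\setminus A_\varepsilon$ has $1\le(1-u_i)+\varepsilon$. Therefore
\[
\#(\cH_1\setminus\cR)\le D_2+\sum_{i\in A}(1-u_i)+\varepsilon k+S/312.
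\]
Since $\Lambda\le D_1/\kappa^2$, (\ref{eq:ES}) and (\ref{eq:dual}) give
\[
E_\beta[\#(\cH_1\setminus\cR)\mid Y^{(1)}]\le D_2+\varepsilon k+N_\Fr(\kappa\hat\Delta;\cF)+\frac{24D_1}{q\varepsilon}.
\]
All but at most $D_1$ of the indices in $A$ satisfy $0<\Delta_i<2\hat\Delta_i$. For these, $\kappa\hat\Delta_i\ge\kappa_1\Delta_i>0$, because $\kappa_1\le\kappa/2$. Hence $N_\Fr(\kappa\hat\Delta;\cF)\le N_\Fr(\kappa_1\Delta;\cF)+D_1$. The conditional expectation is thus at most $N_\Fr(\kappa_1\Delta;\cF)+\varepsilon k+25D/(q\varepsilon)$. It is also at most $k$, and the result follows.
\end{proof}

\subsection{The Power Envelope}\label{sec:envelope}

We next show that the loss $N_\Fr$ cannot be avoided. We perturb the parameter at random, in such a way that many hypotheses are true with posterior probability close to one half or more.

\begin{lemma}\label{lem:prior}
Let $\varepsilon\in(0,1)$, $T\ge T_\cF$ and $\tau=\varepsilon/(2T)$. Let $C\in\cC(\cF)$ satisfy $\|XCX'\|_\op\le1$. Fix $\beta$, with effects $\Delta$. Under $\bar P$, draw $g\sim N(0,\tau^2C)$ and then draw $Y$ from the model with parameter $\beta+g$. Let $\psi$ be any possibly randomized statistic with values in $[0,1]$.
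\begin{itemize}
\item[(a)] $\bar P(g\notin\frac12\cF)\le\varepsilon$.
\item[(b)] If $s_i=\tau(\ell_i'C\ell_i)^{1/2}>0$ and $0\le\Delta_i\le\varepsilon s_i$, then $\bar E[\psi\,I(\Delta_i+\ell_i'g\le0)]\ge\frac12\bar E\psi-\varepsilon$.
\item[(c)] If $\|XCX'\|_\Fr\le1$, then $|\bar E\psi-E_\beta\psi|\le\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $C\preceq\sum_la_lg_lg_l'$ for some $g_l\in\cF$ and probability weights $a_l$. So $\tau\sum_l\sqrt{a_l}\,z_lg_l$ is distributed as $g$ plus an independent centered Gaussian vector. By Jensen's inequality, $\bar E\|g\|_\cF^2\le\tau^2T^2=\varepsilon^2/4$. Markov's inequality gives (a).

(b) Write $g=\tau C^{1/2}z$ with $z$ standard normal, and let $G=\tau XC^{1/2}$. The posterior covariance of $z$ is $(I_d+G'G)^{-1}\succeq I_d/(1+\tau^2)$. So, given $Y$, $\ell_i'g$ is normal with a mean $\mu_i$ and a nonrandom variance $r_i^2\ge s_i^2/(1+\tau^2)$. Also $\bar E\mu_i^2=s_i^2-r_i^2\le\tau^2r_i^2$. The posterior probability that $\Delta_i+\ell_i'g\le0$ is
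\[
\Phi\left(-\frac{\Delta_i+\mu_i}{r_i}\right)\ge\frac12-\frac{\Delta_i+|\mu_i|}{\sqrt{2\pi}\,r_i}.
\]
The subtracted term has mean at most $(\sqrt2\varepsilon+\tau)/\sqrt{2\pi}\le\varepsilon$. Multiply by $\psi$ and take expectations.

(c) Under $\bar P$, $Y\sim N(X\beta,I_n+GG')$. If $\lambda_l$ are the eigenvalues of $GG'$, the Kullback--Leibler divergence of this law from $N(X\beta,I_n)$ is
\[
\tfrac12\sum_l[\lambda_l-\log(1+\lambda_l)]\le\tfrac14\sum_l\lambda_l^2\le\tau^4/4.
\]
Pinsker's inequality gives (c).
\end{proof}

\begin{theorem}\label{thm:bound}
Let $\varepsilon\in(0,1)$ and $\kappa_2=2T_\cF\varepsilon^{-5/2}$. Every level $q$ procedure satisfies, at every $\beta\in\frac12\cF$ with $k\ge1$,
\[
E_\beta\frac{\#(\cR\cap\cH_1)}{k}\ \le\ 1-\frac{N_\Fr(\kappa_2\Delta;\cF)}{k}+3q+6\varepsilon.
\]
\end{theorem}

\begin{proof}
Take any $C\in\cC(\cF)$ with $\|XCX'\|_\Fr\le1$, and use Lemma \ref{lem:prior} with $T=T_\cF$. Let $A=\{i\in\cH_1:\Delta_i\le\varepsilon s_i\}$. For $i\in\cH_1\setminus A$ we have $\ell_i'C\ell_i/(\kappa_2\Delta_i)^2<(\kappa_2\varepsilon\tau)^{-2}=\varepsilon$. Hence
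\begin{align}\label{eq:Asize}
\sum_{i\in\cH_1}\min\left(1,\frac{\ell_i'C\ell_i}{(\kappa_2\Delta_i)^2}\right)\le\#A+\varepsilon k.
\end{align}
Define statistics with values in $[0,1]$ by
\[
\psi_i=\frac{k\,I(i\in\cR)}{\#\cR\vee k},\qquad\psi=\frac1k\sum_{i\in A}\psi_i=\frac{\#(\cR\cap A)}{\#\cR\vee k}.
\]
The FDP at the parameter $\beta+g$ is at least $k^{-1}\sum_{i\in A}\psi_iI(\Delta_i+\ell_i'g\le0)$. By (b), its mean under $\bar P$ is at least $\frac12\bar E\psi-\varepsilon$. By (a), $\beta+g\in\cF$ with probability at least $1-\varepsilon$, so this mean is at most $q+\varepsilon$. Combining these bounds with (c),
\[
E_\beta\psi\le2q+5\varepsilon.
\]

Now evaluate the FDP at $\beta$ itself. We claim that $\#(\cR\cap A)/k\le\psi+\FDP$. This is clear if $\#\cR\le k$ or $\FDP=1$. Otherwise $k\ge(1-\FDP)\#\cR$ and $\psi+\FDP\le1$, so
\[
\frac{\#(\cR\cap A)}{k}\le\frac{\psi}{1-\FDP}\le\psi+\FDP.
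\]
It follows that $E_\beta\#(\cR\cap\cH_1)/k\le1-\#A/k+3q+5\varepsilon$. Apply (\ref{eq:Asize}) and take the supremum over $C$.
\end{proof}

The constant pilot $\hat\theta=L\beta$ has $D=0$ at $\beta$, and the procedure built on it has level $q$ on all of $\cF$. The last two theorems therefore give our main result.

\begin{corollary}\label{cor:envelope}
For all $X$, $L$ and $\theta_0$, all $q,\varepsilon\in(0,1)$ and all $\beta\in\frac12\cF$ with $k\ge1$,
\[
1-\frac{N_\Fr(\kappa_1\Delta;\cF)}{k}-\varepsilon\ \le\ \Pi_q(\beta)\ \le\ 1-\frac{N_\Fr(\kappa_2\Delta;\cF)}{k}+3q+6\varepsilon,
\]
where $\kappa_1=\sqrt{q\varepsilon}/36$ and $\kappa_2=2T_\cF\varepsilon^{-5/2}$. The lower bound is achieved by BH with average significance level $p$-values.
\end{corollary}

For an ellipsoid, the constants are free of $m$, $n$, $d$, $k$ and the design. Some slack of order $q$ is unavoidable, since rejecting everything with probability $q$ is a level $q$ procedure.

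As an example, let $\cF=\R^d$ and $L=I_d$, let $X$ have full column rank, and suppose that the $k$ positive effects all equal $\delta$. Let $MY$ be the least squares estimate of these $k$ coefficients, with covariance $\Omega=MM'$. Every feasible $C$ has $\sum_{i\in\cH_1}C_{ii}=\tr(M'M\,XCX')\le\|\Omega\|_\Fr$. If the estimates have standard error $\sigma$ and root mean square correlation $\bar r$ (diagonal included), then
\[
N_\Fr(\Delta;\cF)/k\le\sigma^2\bar r/\delta^2.
\]
Thus the envelope tends to one when $\delta\gg\sigma\bar r^{1/2}$. By (\ref{eq:classical_power}), BH with classical $p$-values needs $\delta$ at least of order $\sigma$. When $X=I_m$, the bound is attained by a diagonal $C$ and $N_\Fr(\Delta;\cF)/k=\min\{1,1/(\delta^2\sqrt k)\}$. The critical effect size is then $k^{-1/4}$.

Reaching it need not require knowledge of $\beta$. Suppose that $X=I_m$, $\theta_0=0$, and $\beta$ equals $\delta$ on an unknown run of $k$ consecutive indices and zero elsewhere. Let the pilot be the least squares fit to $Y^{(1)}$ among vectors of this shape, with any run and any nonnegative height. The error $\hat\theta-\theta$ lies in one of at most $m^2$ planes, so $\|\hat\theta-\theta\|^2=O_P(\log m)$. If $k\delta^2\gg\log m$, the fitted run misses $o_P(k)$ effects and the fitted height is $\delta(1+o_P(1))$, so $D=o_P(k)$. By Theorem \ref{thm:power}, BH then has power tending to one when
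\[
\delta\gg k^{-1/4}\vee\sqrt{(\log m)/k}.
\]
Its FDR is at most $q$ for every $\beta\in\R^m$, whether or not $\beta$ has this shape.

\section{Asymptotic Results}\label{sec:asymptotic}

We now ask for one procedure that is valid on $\cF$ and powerful throughout a submodel $\cG\subseteq\cF$, without assuming that a good pilot exists. The set $\cG$ satisfies the same conditions as $\cF$. The case $\cG=\cF$ is the minimax problem. We let $m\to\infty$, and allow $X$, $L$, $\cF$, $\cG$ and a vector $\delta\in(0,\infty)^m$ of effect sizes to vary freely with $m$.

\begin{theorem}\label{thm:adapt}
Suppose that $T_\cF$ and $T_\cG$ are bounded. The following are equivalent.
\begin{itemize}
\item[(a)] $N_\Fr(\delta;\cF)+N_\op(\delta;\cG)=o(m)$.
\item[(b)] There are intervals satisfying (\ref{eq:coverage}) on $\cF$ such that, for all $t\in(0,1)$ and $\eta>0$,
\[
\sup_{\beta\in\cG}E_\beta\#\{i:\operatorname{length}(CI_i(t))\ge\eta\delta_i\}=o(m).
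\]
\item[(c)] For all $q\in(0,1)$, $\eta>0$ and sequences of null values $\theta_0$, there are procedures of level $q$ on $\cF$ such that
\[
\sup_{\beta\in\cG}E_\beta\#\{i\notin\cR:\Delta_i\ge\eta\delta_i\}=o(m).
\]
\end{itemize}
When they hold, the intervals in (b) can be taken of the form (\ref{eq:pvalues}), and the procedure in (c) can be taken to be BH with the corresponding $p$-values.
\end{theorem}

So, in terms of rates, nothing is lost by restricting attention to BH applied to inverted average coverage intervals. The large model matters only through the Frobenius modulus, and the submodel only through the operator modulus.

To see the size of the gain, let $m=n$ be odd and $\theta_i=f(i/n)$, where
\[
f(x)=\beta_0+\sqrt2\sum_{j=1}^{(n-1)/2}\{\beta_j\cos(2\pi jx)+\beta_{-j}\sin(2\pi jx)\},\qquad Y_j=\sqrt n\,(1+|j|)^{-a}\beta_j+\xi_j.
\]
This is nonparametric regression when $a=0$ and deconvolution when $a>0$. Let $\cF$ be the Sobolev ball $\{\sum_j(1+|j|)^{2s}\beta_j^2\le1\}$ with $s>1/2$, and let $\cG$ be the ball of smoothness $s'\ge s$. We check in the Supplementary Material that, for a common effect size $\delta$, condition (a) is equivalent to
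\begin{align}\label{eq:rates}
\delta\gg n^{-2s/(4s+4a+1)}\vee n^{-s'/(2s'+2a+1)},\qquad\text{whereas}\qquad\omega_i\gtrsim n^{-(2s-1)/(4s+4a)}.
\end{align}
The first two rates are the familiar ones for testing and estimation. Take $a=0$, $s=1$ and $s'=2$. BH with average significance level $p$-values finds all but $o(m)$ of the effects of size $\delta\gg n^{-2/5}$, and no FDR controlling procedure improves on this rate. By (\ref{eq:classical_power}), BH with any classical $p$-values has power at most $q+o(1)$ against effects that are $o(n^{-1/4})$.

Our last result removes the constants from Corollary \ref{cor:envelope} in the normal means model.

\begin{theorem}\label{thm:exact}
Let $X=L=I_m$, $\cF=\R^m$ and $\theta_0=0$, and fix $q\in(0,1)$. Consider a sequence of parameters $\theta$ with $k\to\infty$, such that $k^{1/4}\theta_i$ is bounded away from zero and infinity uniformly over $i\in\cH_1$. For $c\in[0,\infty)^{\cH_1}$, let
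\[
\pi(c)=\frac1k\sum_{i\in\cH_1}\frac{c_i}{c_i+\theta_i^2},\qquad
z^*=\min_{c:\,\pi(c)>q}\left\{\Phi^{-1}\left(\frac{q}{\pi(c)}\right)+\frac{\|c\|}{\sqrt2}\right\}.
\]
The supremum of $P_\theta(\cH_1\subseteq\cR)$ over level $q$ procedures is $\Phi(z^*)+o(1)$. If $\theta_i=hk^{-1/4}$ for all $i\in\cH_1$, with $h>0$ fixed, then also
\begin{align}\label{eq:exact}
\Pi_q(\theta)\to\min_{q<\pi<1}\Phi\left(\Phi^{-1}\left(\frac q\pi\right)+\frac{h^2}{\sqrt2}\cdot\frac{\pi}{1-\pi}\right).
\end{align}
\end{theorem}

Here $c$ plays the role of the diagonal of $C$, and $\|c\|$ that of its Frobenius norm. The truncation $\min(1,x)$ in (\ref{eq:modulus}) is replaced by Cantelli's bound $x/(1+x)$. With $q=0.1$ and effects of $2k^{-1/4}$ standard errors, the limit (\ref{eq:exact}) is about $0.75$. The limiting power of BH with classical $p$-values is at most $0.1$.

\newpage
\appendix
\setcounter{equation}{0}
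\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary Material}

We prove the two theorems of Section \ref{sec:asymptotic} and then verify the rates in (\ref{eq:rates}).

\subsection{Proof of Theorem \ref{thm:adapt}}

Abbreviate $N_\Fr=N_\Fr(\delta;\cF)$ and $N_\op=N_\op(\delta;\cG)$.

\emph{(a) implies (b).} Apply Lemma \ref{lem:dual} to $\cG$ with $*=\op$ to obtain $(u^{(1)},M_1)$. Apply it to $\cF$ with $*=\Fr$ to obtain $(u^{(2)},M_2)$. Define the pilot by
\[
\hat\theta_i=\delta_i\,(M_1Y^{(1)})_i\big/\sqrt{u_i^{(1)}},
\]
with $\hat\theta_i=0$ if $u_i^{(1)}=0$. Put
\[
u_i=u_i^{(1)}u_i^{(2)},\qquad\gamma_i=u_i/\delta_i^2,\qquad M=\diag(u^{(1)})^{1/2}M_2.
\]
Then $\sum_i(1-u_i)\le N_\op+N_\Fr$. Since $\diag(u^{(1)})^{1/2}$ is a contraction, $b+\|MM'\|_\Fr\le N_\Fr$. Let $\Gamma_1=\diag(u_i^{(1)}/\delta_i^2)$. For $\beta\in\cG$,
\[
E_\beta\Lambda\le E_\beta\|M_1Y^{(1)}-\Gamma_1^{1/2}L\beta\|^2=\|(M_1X-\Gamma_1^{1/2}L)\beta\|^2+2\tr(M_1M_1')\le2N_\op.
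\]
By Theorem \ref{thm:valid}, the intervals (\ref{eq:pvalues}) satisfy (\ref{eq:coverage}) on $\cF$, and $E_\beta S\le48N_\op+312N_\Fr=o(m)$ uniformly on $\cG$.

The length of $CI_i(t)$ is $2\delta_i\{S/(mtu_i)\}^{1/2}$. It can reach $\eta\delta_i$ only if $u_i<1/2$ or $S\ge mt\eta^2/8$. The first holds for $o(m)$ indices, and the second has probability $o(1)$ uniformly on $\cG$.

\emph{(b) implies (c).} Let $A_t$ be the set of $i$ for which $CI_i(t)\subseteq(\theta_{0,i},\infty)$. Reject $A_t$ if $\#A_t\ge mt/q$, and reject nothing otherwise. Every false rejection is a failure of coverage. So by (\ref{eq:coverage}) the FDR is at most $mt/(mt/q)=q$.

An index with $\Delta_i\ge\eta\delta_i$ belongs to $A_t$ unless its interval fails to cover or has length at least $\eta\delta_i$. The expected number of such indices that are not rejected is therefore at most $mt+o(m)+mt/q$, uniformly on $\cG$. Letting $t\to0$ slowly enough gives (c).

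For the intervals (\ref{eq:pvalues}), $p_i\le t$ on $A_t$. So BH rejects everything that this procedure rejects, and it has level $q$ by Theorem \ref{thm:valid}. This proves the last sentence of the theorem.

\emph{(c) implies (a).} Fix $q,\varepsilon\in(0,1)$, let $T$ bound both type constants, and put $\eta=\varepsilon^{5/2}/(2T)$.

First take $\theta_0=-\eta\delta$. At $\beta=0$ we have $k=m$ and $\Delta=\eta\delta$, and (c) supplies procedures with power tending to one. Since $\kappa_2\eta\le1$, Theorem \ref{thm:bound} gives
\[
N_\Fr\le N_\Fr(\kappa_2\eta\delta;\cF)\le(3q+6\varepsilon)m+o(m).
\]

Next take $\theta_0=0$, and let $\cR$ be the procedure supplied by (c). Let $C$ be feasible for $N_\op$. Apply Lemma \ref{lem:prior} with $\beta=0$ and with $\cG$ in place of $\cF$. Let $A=\{i:\ell_i'C\ell_i\ge\varepsilon\delta_i^2\}$, so that the objective in (\ref{eq:modulus}) is at most $\#A+\varepsilon m$.

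For $i\in A$ we have $\eta\delta_i\le\varepsilon s_i$, so $\bar P(\ell_i'g\ge\eta\delta_i)\ge\frac12-\varepsilon$. Also $\bar P(g\notin\cG)\le\varepsilon$. The power guarantee in (c) then gives
\[
\bar E\,\#(\cR\cap A)\ge\tfrac12\#A-2\varepsilon m-o(m),
\]
where the $o(m)$ term does not depend on $C$. Apply part (b) of the lemma with $\psi=I(i\in\cR)$ and sum over $i\in A$. The expected number of false rejections under $\bar P$ is then at least $\frac14\#A-2\varepsilon m-o(m)$. It is also at most $m\bar E\FDP\le(q+\varepsilon)m$. Hence
\[
N_\op\le(4q+13\varepsilon)m+o(m).
\]
Since $q$ and $\varepsilon$ were arbitrary, (a) follows. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Throughout, $\cH_1$ refers to the given $\theta$, and sums run over $\cH_1$.

\emph{The minimizer.} The objective defining $z^*$ tends to infinity as $\pi(c)\downarrow q$ or $\|c\|\to\infty$, so it has a minimizer. Call it $c$, and write
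\[
\pi=\pi(c),\qquad x=\Phi^{-1}(q/\pi),\qquad e=c/\|c\|.
\]
Trying a large fixed multiple of $(\theta_i^2)$ shows that $z^*$ is bounded above. As $x\ge\Phi^{-1}(q)$, both $x$ and $\|c\|$ are bounded. Also $q<\pi\le k^{-1}\sum c_i/\theta_i^2=O(\|c\|)$, so $\|c\|\asymp1$.

At $c_i=0$ the $i$th partial derivative of the objective would be negative. So every $c_i$ is positive, and the first order conditions read
\begin{align}\label{eq:foc}
\frac{\theta_i^2}{k(c_i+\theta_i^2)^2}=\lambda e_i,\qquad\text{where }\lambda=\frac{\pi\,\phi(x)}{\sqrt2\,\Phi(x)}=O(1)
\end{align}
and $\phi$ is the standard normal density. In particular, $c_i(c_i+\theta_i^2)^2/\theta_i^2$ does not depend on $i$. Since $\|c\|\asymp1$, some $c_i$ is at most of order $k^{-1/2}$ and some $c_i$ is at least of that order. The common value is thus of order $k^{-1/2}$, and so $c_i\asymp e_i\asymp k^{-1/2}$ uniformly in $i$. If the $\theta_i$ are equal then so are the $c_i$, and $\Phi(z^*)$ equals the right side of (\ref{eq:exact}).

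\emph{Upper bound on power.} Under $\bar P$, perturb the coordinates in $\cH_1$ by independent variables $g_i$. Let $g_i=-\theta_i$ with probability $c_i/(c_i+\theta_i^2)$, and $g_i=c_i/\theta_i$ otherwise. Then $g_i$ has mean zero and variance $c_i$, and $|g_i|=O(k^{-1/4})$.

With $\xi_i=Y_i-\theta_i$, the Hermite expansion of the likelihood ratio of $\bar P$ to $P_\theta$ for $Y_i$ is
\[
1+\tfrac12c_i(\xi_i^2-1)+r_i,\qquad E_\theta r_i=0,\qquad E_\theta r_i^2=\sum_{j\ge3}\frac{(\bar Eg_i^j)^2}{j!}=O(k^{-3/2}).
\]
Under $P_\theta$, the quantities $\sum r_i$, $\sum r_i^2$ and $\max_ic_i|\xi_i^2-1|$ are $o_P(1)$, and $\sum c_i^2(\xi_i^2-1)^2=2\|c\|^2+o_P(1)$. The log likelihood ratio is therefore
\[
\tfrac12\sum c_i(\xi_i^2-1)-\tfrac14\|c\|^2+o_P(1).
\]
Its first term is asymptotically normal with variance $\|c\|^2/2$. Apply the Neyman--Pearson lemma and Le Cam's third lemma along subsequences on which $x$ and $\|c\|$ converge. For statistics $\psi$ with values in $[0,1]$, this gives
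\begin{align}\label{eq:np}
\pi\bar E\psi\le q+o(1)\quad\Longrightarrow\quad E_\theta\psi\le\Phi(x+\|c\|/\sqrt2)+o(1)=\Phi(z^*)+o(1).
\end{align}

Let $\cR$ have level $q$, so that $\bar E\FDP\le q$. Under $\bar P$, the hypotheses outside $\cH_1$ remain true, and a fraction $\pi+o_P(1)$ of those in $\cH_1$ become true. So $\FDP\ge\pi+o_P(1)$ on the event $\cH_1\subseteq\cR$, and (\ref{eq:np}) applies to $\psi=I(\cH_1\subseteq\cR)$.

Suppose now that the $\theta_i$ are equal on $\cH_1$. The posterior probability of $H_i$ is then $\pi+o_P(1)$, with the same distribution for all $i\in\cH_1$. Replacing the denominator of the FDP by $\#\cR\vee k$ and conditioning on $Y$, we get
\[
q\ge\pi\,\bar E\frac{\#\cR}{\#\cR\vee k}-o(1)\ge\pi\,\bar E\frac{\#(\cR\cap\cH_1)}{k}-o(1).
\]
So (\ref{eq:np}) also applies to $\psi=\#(\cR\cap\cH_1)/k$.

\emph{Attainment.} Let
\[
Z=\frac1{\sqrt2}\sum e_i\{(Y_i-\theta_i)^2-1\},\qquad Z'=\sum\frac{e_ic_i}{\theta_i}(Y_i-\theta_i).
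\]
Reject $\cH_1$ if $Z\le z^*$ and $|Z'|\le k^{-1/8}$, and reject nothing otherwise. The variance of $Z'$ is $O(k^{-1/2})$. By the central limit theorem, the procedure rejects with probability $\Phi(z^*)+o(1)$ at $\theta$.

Consider any other parameter $\theta+g$, and put $y=\sum e_ig_i^2$ and $w=\sum e_ic_ig_i/\theta_i$. All $o(1)$ terms below are uniform in $g$. If $|w|>2k^{-1/8}$, the procedure rejects with probability $o(1)$. So assume that $|w|\le2k^{-1/8}$.

The statistic $Z$ is the sum of three terms: an asymptotically standard normal variable whose law is free of $g$, the constant $y/\sqrt2$, and a centered normal variable with variance at most $2y\max_ie_i$. Considering sequences with $y$ bounded and with $y\to\infty$ separately, we obtain
\begin{align}\label{eq:accept}
P_{\theta+g}(Z\le z^*)\le\Phi(z^*-y/\sqrt2)+o(1).
\end{align}
Next, for $i\in\cH_1$,
\[
I(\theta_i+g_i\le0)\le\frac{(c_i-\theta_ig_i)^2}{(c_i+\theta_i^2)^2}
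=\frac{c_i}{c_i+\theta_i^2}+\frac{\theta_i^2}{(c_i+\theta_i^2)^2}\left(g_i^2-c_i-\frac{2c_ig_i}{\theta_i}\right).
\]
Averaging over $i$ and using (\ref{eq:foc}), the fraction of true hypotheses in $\cH_1$ is at most $\pi+\lambda(y-\|c\|-2w)$. It is also at most one. With (\ref{eq:accept}), the FDR is therefore at most $F(y)+o(1)$, where
\[
F(y)=\{\pi+\lambda(y-\|c\|)\}\,\Phi(z^*-y/\sqrt2).
\]
The function $F$ is log-concave where it is positive. At $y=\|c\|$ its logarithmic derivative is $\lambda/\pi-\phi(x)/(\sqrt2\,\Phi(x))=0$. Its maximum is thus $F(\|c\|)=\pi\Phi(x)=q$.

The FDR is consequently at most $q+o(1)$ uniformly over $\R^m$. Discarding the rejections with a suitable probability $o(1)$, independently of the data, gives level $q$ exactly. The resulting procedure rejects $\cH_1$ with probability $\Phi(z^*)+o(1)$ at $\theta$, so it attains both upper bounds. \qed

\subsection{Calculation of the rates in (\ref{eq:rates})}

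Consider the ball of smoothness $s$ and either norm. Set $\nu=1/2$ for the Frobenius norm and $\nu=1$ for the operator norm. Let $J$ be an integer with $J\asymp n^{1/(2s+2a+\nu)}$, so that $J=o(n)$.

Discrete orthogonality gives $n^{-1}\sum_i\ell_i'C\ell_i=\tr C$. For feasible $C$, the smoothness constraint gives $\sum_{|j|>J}C_{jj}\le J^{-2s}$. The norm constraint, applied to the diagonal of $XCX'$, gives
\[
\sum_{|j|\le J}C_{jj}\le(1+J)^{2a}(2J+1)^\nu/n\asymp J^{-2s}.
\]
So $N_*/n\lesssim\min(1,J^{-2s}/\delta^2)$.

Conversely, let $C$ be a small fixed multiple of $J^{-2s-1}$ times the identity on the band $J<|j|\le2J$, and zero elsewhere. This $C$ is feasible, and $\ell_i'C\ell_i=\tr C\asymp J^{-2s}$ for every $i$. Hence $N_*/n\asymp\min(1,J^{-2s}/\delta^2)$. Taking $\nu=1/2$ for $\cF$, and $\nu=1$ with smoothness $s'$ for $\cG$, gives the first part of (\ref{eq:rates}).

For the second part, take $J\asymp n^{1/(2s+2a)}$, which is again $o(n)$. Let $g$ be a small fixed multiple of $J^{-s-1/2}$ times the restriction of $\ell_i$ to the band $J<|j|\le2J$. This restriction has squared norm $2J$. So $g\in\cF$ and $\|Xg\|\le1$, and
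\[
\omega_i\ge\ell_i'g\asymp J^{1/2-s}\asymp n^{-(2s-1)/(4s+4a)}.
\]

\end{document}
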